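# Probabilistic ν-Analysis: Approximating the Margin Against Exponential Uncertainties at Any Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness measure $\nu$ was introduced to indicate which large systems are likely to fail. We study the underlying quantity: the uncertainty level at which the probability of failure reaches $e^{-t}$, when the sizes of the diagonal uncertainties are independent and exponentially distributed. For every fixed accuracy, a randomized algorithm approximates this margin from the magnitude matrix. Its number of real arithmetic operations is polynomial in the dimension and independent of $t\ge 1/2$. The analysis rests on a structure theorem that reduces rare failures to a single ring of simple pieces. Under standard complexity assumptions, the dependence on the accuracy cannot be polynomial, and the result fails for truncated exponential sizes.

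## I. Introduction

The designer of a large network needs to know how much uncertainty it can carry while its failures remain rare. Kjellqvist and Doyle [1] argued that the structured singular value $\mu$ is a poor guide. They proposed the measure $\nu$, which charges a diagonal perturbation by the sum of its sizes. But $\nu$ is still a worst-case quantity, and even the pair $(\mu,\nu)$ does not determine the risk.

Consider two systems with $n=s^2+1$ channels, where $s\ge3$. In $\mathbf P_1$, a cluster of $2s$ channels is coupled all-to-all and the others are idle. In $\mathbf P_2$, a hub drives $s^2$ leaves and receives their average. If the uncertainty in channel $i$ has size $x_i$, the loop gains are

$$\mathbf P_1:\ \frac1{2s}\sum_{i\le 2s}x_i,\qquad\qquad \mathbf P_2:\ \Big(x_1\cdot\frac1{s^2}\sum_{i>1}x_i\Big)^{1/2}.$$

Both have $\mu=1$ and $\nu=1/(2s)$. Now draw the sizes independently from an exponential law with mean $\sigma$, and require a failure probability below $e^{-s}$. Then $\mathbf P_1$ tolerates every $\sigma<1/3$, while $\mathbf P_2$ requires $\sigma=O(n^{-1/4})$. The hub fails through one rare event acting together with many ordinary ones, and neither measure sees this combination.

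This article shows that, for independent exponential sizes, the critical $\sigma$ can be approximated to any fixed accuracy in randomized polynomial time. This holds for every network and every risk level $e^{-t}$ with $t\ge1/2$. The exponential law is the natural companion of $\nu$, because the probability that all sizes exceed $x$ is $\exp(-\sum_i x_i/\sigma)$. We recover $\nu$ in the limit $t\to\infty$.

The computation of $\nu$ was left open in [1]. Kjellson and Tegling [3] identified it with a spectral radius maximization studied in [4]. They compute it with global solvers, without a polynomial bound.

For the probabilistic question, Monte Carlo methods [5] need on the order of $e^t$ samples. Hard bounds and probabilistic $\mu$ [6], [7] rely on branch and bound, whose cost can be exponential in $n$. Tail bounds for the spectral radius of inhomogeneous random matrices are given in [8], but they do not determine the quantiles. We know of no earlier polynomial-time approximation scheme for this margin.

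Our strategy of sampling likely failures and exploiting the structure of unlikely ones follows Karger's work on network reliability [9]. The main new ingredient is the structure theorem, Theorem 2.

### A. Outline

Section II collects notation and tools. Section III defines the probabilistic measure $\nu_t$ and states the main theorem. Section IV proves the structure theorem, and Section V gives the algorithm and its limits. Section VI concludes.

## II. Preliminaries and notation

Vector inequalities and absolute values are entrywise, and $|x|_p$ is the $p$-norm. The diagonal matrices of the vectors $x,b,\xi$ are $X,B,\Xi$. We assume $n\ge2$.

### A. Robust stability

Let $M\in\mathbb R_+^{n\times n}$ be the magnitude matrix of a stable, causal, linear time-invariant system $\mathbf G$, so $M_{ij}=\|G_{ij}\|_1$. Some diagonal causal time-varying perturbation, with $\ell_\infty$ gains at most $x_1,\dots,x_n$, destabilizes $\mathbf G$ if and only if $\rho(XM)\ge1$ [2], [1, Thm. 2]. We call this *failure at $x$*. In these terms, $\mu=\rho(M)$, and by [3],

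$$\nu=\max\{\rho(XM):x\ge0,\ |x|_1\le1\}.$$

For every nonnegative $n\times n$ matrix $A$ and integer $k\ge1$, there is a $j\le n$ with

$$\operatorname{tr}A^{jk}\ge n^{-j}\rho(A)^{jk}.\tag{1}$$

To see this, take a Perron vector of $A^k$. Starting in its support, follow the largest term of each row of the eigenvalue equation until an index repeats.

### B. Exponential variables

Let $\xi\in\mathbb R_+^n$ have independent exponential entries of mean one, and write $\mathbb P(A)$ for $\mathbb P(\xi\in A)$. For a continuous nondecreasing $F\ge0$, define the upper quantile

$$Q_t[F]=\max\{a:\mathbb P(F(\xi)\ge a)\ge e^{-t}\}.$$

Then $\mathbb P(F(\xi)>Q_t[F])\le e^{-t}$. Also, $Q_t[F]\ge F(x)$ whenever $|x|_1\le t$.

**Lemma 1.** Let $A_1,\dots,A_s\subset\mathbb R^n_+$ be increasing sets, each closed or relatively open.

1. $\mathbb P(A_1\cap\dots\cap A_s)\ge\prod_j\mathbb P(A_j)$.
2. $\mathbb P(A_1+\dots+A_s)\le\prod_j\mathbb P(A_j)$, where $+$ is the Minkowski sum.
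3. If $F$ is homogeneous of degree $d$ and $\gamma\ge1$, then $Q_{\gamma t}[F]\le\gamma^dQ_t[F]$.
4. Let $\mathbb P(A)\ge e^{-t}$ and $0<\eta\le1$. One can couple $\xi$ with a vector $\zeta$, distributed as $\xi$ conditioned on $A$, so that with probability at least $1/2$,
$$\sum_i(|\zeta_i-\xi_i|-\eta\xi_i)_+\le4t/\eta.\tag{2}$$

*Proof.* Claim 1 is Harris's inequality [10]. Claim 2 is the inequality of van den Berg and Kesten [11] for products of "new better than used" laws, which include the exponential law.

Claim 3 follows from the inequality $(\mathbb E\,h(\xi/\gamma)^\gamma)^{1/\gamma}\le\mathbb E\,h(\xi)$ for nondecreasing $h\ge0$ [12]. In one variable, this is an equality for indicators of half-lines, and Minkowski's inequality extends it to mixtures of them. It then extends coordinate by coordinate. Apply it to the indicator of $\{F\ge\gamma^{-d}Q_{\gamma t}[F]\}$.

For claim 4, write $\xi_i=|g_i|_2^2/2$ with $g_i$ standard Gaussian in $\mathbb R^2$. Talagrand's inequality [13] bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. It gives a coupling with $\mathbb E\sum_i(\sqrt{\zeta_i}-\sqrt{\xi_i})^2\le t$. Now use

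$$|\zeta_i-\xi_i|\le\eta\xi_i+(2/\eta)(\sqrt{\zeta_i}-\sqrt{\xi_i})^2$$

and Markov's inequality. ∎

## III. $\nu_t$: A probabilistic $\nu$

**Definition 1.** For $t>0$, let $\nu_t(M)$ be the quantile $Q_t$ of the function $x\mapsto\rho(XM)$.

The probability of failure at $\sigma\xi$ is below $e^{-t}$ exactly when $\sigma\nu_t<1$. Thus $1/\nu_t$ is the margin at risk level $e^{-t}$.

**Proposition 1.** For every $\eta>0$,

$$t\nu\le\nu_t\le(1+\eta)\big(t+n\log(1+1/\eta)\big)\nu .$$

In particular, $\nu_t/t\to\nu$ as $t\to\infty$.

*Proof.* The lower bound holds because $Q_t[F]\ge F(x)$ for $|x|_1\le t$. The upper bound follows from $\rho(\Xi M)\le\nu|\xi|_1$ and the Chernoff bound $\mathbb P(|\xi|_1\ge a)\le(1+1/\eta)^ne^{-a/(1+\eta)}$. ∎

Applying this to the $2s$ active channels of $\mathbf P_1$ gives $\nu_s\le3$. For $\mathbf P_2$, the independent events $\xi_1\ge s-1$ and $s^{-2}\sum_{i>1}\xi_i\ge1/2$ give $\nu_s\ge\sqrt{(s-1)/2}$. This verifies the example in the introduction.

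An *operation* below is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$ or $\log$, or a draw of an exponential variable.

**Theorem 1.** For every $\varepsilon>0$ there is a randomized algorithm with the following property. Given any $M\in\mathbb R_+^{n\times n}$ and any $t\ge1/2$, it returns $\hat\nu$ such that

$$e^{-\varepsilon}\nu_t(M)\le\hat\nu\le e^{\varepsilon}\nu_t(M)$$

with probability at least $1-2^{-n}$. It uses at most $n^{C(\varepsilon)}$ operations, where $C(\varepsilon)$ depends only on $\varepsilon$.

Taking $t$ large gives a randomized approximation scheme for $\nu$. This is the fixed-accuracy form of the last conjecture in [1].

**Remark 1.** For nonnegative $U,V$ of compatible sizes, $\rho(U\Xi V)=\rho(\Xi VU)$. Theorem 1 therefore also covers unequal means, sizes that are sums of independent exponentials, and matrices with independent exponential entries of arbitrary means. The dimension is then the number of exponentials. A deterministic part $b$ of the sizes, with $\rho(BM)<1$, is absorbed by replacing $M$ with $M(I-BM)^{-1}$.

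## IV. The structure of rare failures

An *arc* is a triple $(u,v,k)$ of two nodes and a length $k\ge1$. Its gain is

$$W_k(u,v;x)=\big[M(XM)^{k-1}\big]_{uv}.$$

This is a sum over all walks of length $k$ from $u$ to $v$, weighted by $x$ at their interior nodes. It is a homogeneous polynomial of degree $k-1$ with nonnegative coefficients.

A *ring* is a sequence of arcs $(v_j,v_{j+1},k_j)$, $j=1,\dots,r$, with $v_{r+1}=v_1$. Nodes may repeat. We write $W^j$ for the gain of arc $j$ and $L=\sum_jk_j$ for the length of the ring.

Fix an integer $K$. Given a budget $c_j$ for arc $j$, put

$$w_j=\begin{cases}Q_{c_j}[W^j]&\text{if }k_j\le K,\\ Q_{\min\{c_j,\,K\log n\}}[W^j]&\text{if }k_j>K.\end{cases}\tag{3}$$

Each $w_j$ thus involves either a polynomial of bounded degree or an event of probability at least $n^{-K}$. Define

$$\kappa_t=\sup\Big(\prod_{j=1}^r\theta w_j\Big)^{1/L}.\tag{4}$$

The supremum is over rings with $L\le Kn^4$, and over $\theta\ge0$ and $c_j\ge1/2$ with $r\theta+\sum_jc_j\le t$.

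**Theorem 2.** For $0<\varepsilon\le1/100$ there is a $K=K(\varepsilon)$ such that, for all $n$, $M$ and $t\ge1/2$, with $\tau=\min\{t,K\log n\}$,

$$e^{-12\varepsilon}\nu_t\le\max\{\nu_\tau,\kappa_t\}\le\nu_t.$$

The difficulty is that arcs share nodes, so their probabilities need not multiply. We deal with this deterministically first.

### A. Extracting a ring

Think of $b$ below as an ordinary background and of $y$ as a rare excess. The lemma finds a ring whose arcs either use only the background or use separate shares of $x=b+y$.

**Lemma 2.** For $0<\varepsilon\le1/100$ there is an integer $K_0=K_0(\varepsilon)$ with the following property. Let $x=b+y$ with $b,y\ge0$, and suppose that

$$|y|_1\le Y,\qquad\rho(XM)\ge1,\qquad\rho(BM)\le e^{-\varepsilon}.$$

Let $m_0\ge1$ be an integer. Then there are a ring with $r\le2m_0$ and $L\le K_0n^4$, a set $J$ of at most $m_0$ of its arcs, and vectors $x^j\ge0$ such that:

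1. $\sum_{j\in J}x^j\le x$, and $x^j=b$ for $j\notin J$.
2. $k_j\le\max\{K_0,L/m_0\}$ for $j\in J$.
3. $\prod_{j=1}^r\big(\varepsilon^2Y/r\big)W^j(x^j)\ge e^{-\varepsilon L}$.

*Proof.* Let $L_0$ be a large integer depending on $\varepsilon$, and put $K_0=2L_0^3$. Implied constants in this proof are absolute.

*Step 1: a minimal length.* Put $T(k)=\operatorname{tr}(XM)^k-\operatorname{tr}(BM)^k$. Let $L$ be the least integer $L\ge L_0$ with

$$T(L)\ge e^{-\sqrt L}.$$

By (1), some $k=jL_0n^3$ with $j\le n$ satisfies

$$T(k)\ge n^{-j}-ne^{-\varepsilon k}\ge n^{-j}/2\ge e^{-\sqrt k}.$$

So $L$ exists and $L\le L_0n^4$. For $L_0\le d\le L/2$, minimality gives

$$\frac{T(d)T(L-d)}{T(L)}\le e^{\sqrt L-\sqrt d-\sqrt{L-d}}\le e^{-\sqrt d/2}.\tag{5}$$

Consider closed walks $(u_a)_{a\in\mathbb Z/L\mathbb Z}$ in which a nonempty set of times is *marked*. Give such a walk the weight

$$\prod_aM_{u_au_{a+1}}\prod_{a\text{ marked}}y_{u_a}\prod_{a\text{ unmarked}}b_{u_a}.$$

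The weights sum to $T(L)$. Choose a marked walk at random in proportion to its weight. Its law is invariant under rotations of time.

*Step 2: distant parts of the walk barely overlap.* A *window* is a triple $\omega=(a,p,q)$ with $p,q\ge1$ and $p+q\le L$. Its center is $a$ and its ends are $a-p$ and $a+q$. If both ends are marked, put

$$g_\omega(i)=\frac{W_p(u_{a-p},i;x)\,W_q(i,u_{a+q};x)}{W_{p+q}(u_{a-p},u_{a+q};x)}.$$

Otherwise put $g_\omega=0$. Let $\pi_\omega(i)=x_ig_\omega(i)$.

Condition on the ends being marked and on the nodes there. Then $u_a$ has law $\pi_\omega$, and the probability that $u_a=i$ with $a$ marked is $y_ig_\omega(i)$.

Define the overlap $o(\omega,\omega')=\sum_i\sqrt{\pi_\omega(i)\pi_{\omega'}(i)}$, which is at most one. Suppose that two windows have disjoint interiors and centers at cyclic distance $d\ge L_0$. We claim that

$$\mathbb E\,o(\omega,\omega')\le e^{-\sqrt d/4}.\tag{6}$$

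The overlap vanishes unless all four ends are marked. If they are, let $u,v$ and $u',v'$ be the nodes at the ends of $\omega$ and $\omega'$. Pair the first half of each window with the second half of the other. Cauchy–Schwarz gives

$$o(\omega,\omega')^2\le\frac{W_{p+q'}(u,v';x)\,W_{p'+q}(u',v;x)}{W_{p+q}(u,v;x)\,W_{p'+q'}(u',v';x)}.$$

When we take the expectation, the denominator cancels the total weight of the two window interiors. What remains are the outside stretches from $v$ to $u'$ and from $v'$ to $u$. The numerator closes them into two closed walks of lengths $d$ and $L-d$, each containing a mark. Hence $\mathbb E\,o^2\le T(d)T(L-d)/T(L)$, and (5) gives (6).

*Step 3: at marked centers, $g_\omega$ is rarely small.* If the center and both ends of $\omega$ are marked, put

$$\Gamma_\omega=\Big(\frac{L}{Yg_\omega(u_a)}\Big)^{1/3}.$$

Otherwise put $\Gamma_\omega=0$. For an integer $s\ge\max\{p+q,L_0\}$,

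$$\mathbb P(\Gamma_\omega\ge s)=\mathbb E\sum_iy_ig_\omega(i)\,\mathbf 1\{g_\omega(i)\le L/(Ys^3)\}.$$

Let $N=\max\{1,\lfloor L/s\rfloor\}$, so $N\ge L/(2s)$. Sum this identity over the translates of $\omega$ by $0,s,\dots,(N-1)s$, whose interiors are disjoint.

For each node $i$, select a translate $\omega^*$ with the largest $\pi_{\omega^*}(i)$. The selected terms total at most $L/s^3$. The term of any other translate $\omega'$ is at most $\pi_{\omega'}(i)\le\sqrt{\pi_{\omega'}(i)\pi_{\omega^*}(i)}$. Rotation invariance and (6) now give

$$\mathbb P(\Gamma_\omega\ge s)\le\frac2{s^2}+2\sum_{h\ge1}e^{-\sqrt{hs}/4}=O(s^{-2}).$$

Therefore $\mathbb E\,\Gamma_\omega=O(L_0(p+q))$.

We need two more variables. For $1\le k\le L$, put

$$\Gamma'_{a,k}=\frac{W_k(u_a,u_{a+k};x)}{W_k(u_a,u_{a+k};b)},\qquad\Gamma''_a=\frac{T(L)}{Y\,W_L(u_a,u_a;x)}.$$

The first is replaced by zero unless $a$ and $a+k$ are marked with no mark between them. The second is replaced by zero unless $a$ is marked.

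Both have mean at most one. For $\Gamma'$, the ratio is the reciprocal of the conditional probability of no mark in between. For $\Gamma''$, the probability that $u_a=i$ with $a$ marked is $y_iW_L(i,i;x)/T(L)$. Consequently,

$$Z=\sum_\omega\frac{\Gamma_\omega}{(p+q)^4}+\sum_{a,k}\frac{\Gamma'_{a,k}}{k^2}+\sum_a\Gamma''_a\qquad\text{has}\qquad\mathbb EZ=O(L_0L).$$

*Step 4: the ring.* Let

$$m=\max\{1,\min\{m_0,\lfloor L/L_0^3\rfloor\}\},\qquad\ell=L/m.$$

Then $L_0\le\ell\le\max\{K_0,L/m_0\}$. If $m\ge2$, then also $\ell\ge L_0^3$.

Split the times into $m$ intervals, each with at most $\lceil\ell\rceil$ elements. Call the first and last marked times of each interval *anchors*. The anchors cut the walk into a ring with $1\le r\le2m$ arcs.

Let $J$ consist of the arcs that run from the first to the last marked time of an interval, when these times differ. Their lengths are below $\ell$, which proves claim 2. The other arcs have no marks in their interiors, and for them we set $x^j=b$.

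Each time interior to an arc $j\in J$ is the center of a window whose ends are the ends of that arc. Let $\pi^j$ be the sum of $\pi_\omega$ over these windows. Then $\pi^j(i)$ is the mean number of interior visits to $i$ by a walk drawn from the sum $W^j(x)$. Share $x$ according to

$$x^j_i=x_i\,\frac{\pi^j(i)}{\sum_{j'\in J}\pi^{j'}(i)},$$

with $0/0=0$. This proves claim 1.

By Jensen's inequality and $\log(1+s)\le\sqrt s$,

$$\log\frac{W^j(x^j)}{W^j(x)}\ge\sum_i\pi^j(i)\log\frac{x^j_i}{x_i}\ge-\sum_{j'\in J\setminus\{j\}}\sum_i\sqrt{\pi^j(i)\pi^{j'}(i)}.$$

Let $H$ be the sum of $o(\omega,\omega')$ over ordered pairs of the above windows that belong to different arcs. Subadditivity of the square root gives

$$\prod_{j\in J}W^j(x^j)\ge e^{-H}\prod_{j\in J}W^j(x).\tag{7}$$

If $m=1$, then $H=0$. Otherwise, at most $2md$ ordered pairs of times in different intervals are at cyclic distance $d$. Each pair contributes at most one to $H$.

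For a given pair there are at most $\ell^4$ choices of the four ends. So if $d\ge d_0:=\max\{L_0,(20\log\ell)^2\}$, then (6) bounds its expected contribution by $\ell^4e^{-\sqrt d/4}\le e^{-\sqrt d/20}$. Hence $\mathbb EH=O(md_0^2)=O(m\ell^{2/3})$.

By Markov's inequality, we can fix a marked walk with

$$Z=O(L_0L),\qquad H=O(m\ell^{2/3}).$$

*Step 5: the gain of the ring.* Delete the anchors one at a time until a single anchor $a$ remains. When $h\ge2$ anchors remain, delete one whose two adjacent gaps satisfy $p+q\le2L/h$, and record the corresponding window.

For each recorded window, $g_\omega$ at the center is the product of two adjacent gains divided by the merged gain. The product therefore telescopes:

$$\prod_{j=1}^r\frac YL\,W^j(x)=\frac{T(L)}{L\,\Gamma''_a\prod_{\omega\text{ recorded}}\Gamma_\omega^3}.\tag{8}$$

Replacing $x$ by $b$ on an arc outside $J$ divides the left side by the corresponding $\Gamma'$.

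A product of at most $2m$ nonnegative numbers with sum at most $S$, where $S\ge2em$, is at most $(S/2m)^{2m}$. We apply this to the terms of $Z$ and to the arc lengths. Together with

$$\prod_{\omega\text{ recorded}}(p+q)\le\frac{(2L)^r}{r!}\le(e\ell)^{2m}$$

and $L_0\le\ell$, it shows that

$$L\,\Gamma''_a\prod_{\omega\text{ recorded}}\Gamma_\omega^3\prod_{j\notin J}\Gamma'\le e^{O(m\log\ell)}.$$

Combine this with (7), (8) and $r\le L$. The logarithm of the product in claim 3 is at least

$$-\sqrt L-O\big(m\ell^{2/3}+m\log(\ell/\varepsilon)\big).$$

Since $L=m\ell$ and $\ell\ge L_0$, this exceeds $-\varepsilon L$ when $L_0$ is large enough. ∎

### B. Proof of Theorem 2

Take any ring admissible in (4). By Lemma 1.1, with probability at least $e^{-t}$ we have $\xi_{v_j}\ge\theta$ and $W^j(\xi)\ge w_j$ for all $j$. On this event,

$$\rho(\Xi M)^L\ge[(\Xi M)^L]_{v_1v_1}\ge\prod_j\theta w_j.$$

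Thus $\kappa_t\le\nu_t$. Clearly $\nu_\tau\le\nu_t$ as well.

For the other inequality, let $N_0=K_0n^6$ be the number of arcs of length at most $K_0n^4$. Put $\Lambda=3+\log(N_0/\varepsilon)$. Choose $K\ge K_0$ so that $K\log n\ge4\Lambda/\varepsilon^2$ for all $n\ge2$.

We may assume that $t>K\log n$, that $\nu_t=1$ after scaling $M$, and that $\nu_\tau<e^{-2\varepsilon}$. Put $m_0=\lfloor\varepsilon t/\Lambda\rfloor$, so $m_0\ge\varepsilon t/(2\Lambda)$.

*Two exceptional events.* With probability at least $1-2e^{-3}>0.9$,

$$\rho(\Xi M)<e^{-2\varepsilon}\quad\text{and}\quad W(\xi)\le Q_\Lambda[W]\ \text{ for all $N_0$ arc gains }W.\tag{9}$$

Next, let $\mathcal N$ be the union of the Minkowski sums

$$\{W^1>Q_{c_1}[W^1]\}+\dots+\{W^s>Q_{c_s}[W^s]\}.$$

The union is over $1\le s\le m_0$, all choices of $s$ of these arcs, and all positive integers $c_j$ with $\sum_jc_j\ge(1+3\varepsilon)t$. By Lemma 1.2 and $\sum_{c\ge1}e^{-\varepsilon c}\le1/\varepsilon$,

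$$\mathbb P(\mathcal N)\le e^{-(1-\varepsilon)(1+3\varepsilon)t}\sum_{s=1}^{m_0}(N_0/\varepsilon)^s\le e^{-(1+\varepsilon)t}\cdot2e^{-3}e^{\Lambda m_0}\le0.1\,e^{-t}.$$

*One failing realization.* Apply Lemma 1.4 to the event $\{\rho(XM)\ge1\}$ with $\eta=\varepsilon$. With probability at least $0.3$, both (2) and (9) hold and $\zeta\notin\mathcal N$. Fix such an outcome, and put

$$x=\zeta,\qquad b=\min\{\zeta,(1+\varepsilon)\xi\},\qquad Y=4t/\varepsilon.$$

The hypotheses of Lemma 2 hold. Take the ring it provides, and let $\theta=\varepsilon^2Y/r=4\varepsilon t/r$.

For $j\notin J$, put $c_j=\Lambda$. By (9), $W^j(b)\le e^{\varepsilon k_j}Q_{c_j}[W^j]$.

For $j\in J$, let $c_j$ be the least positive integer with $W^j(x^j)\le Q_{c_j}[W^j]$. Since $\sum_{j\in J}x^j\le\zeta$ and $\zeta\notin\mathcal N$, we have $\sum_{j\in J}(c_j-1)<(1+3\varepsilon)t$. Using $r\Lambda\le2\varepsilon t$, we obtain

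$$r\theta+\sum_jc_j\le(1+9\varepsilon)t,\qquad\prod_j\theta\,Q_{c_j}[W^j]\ge e^{-2\varepsilon L}.$$

*Truncating the budgets.* The truncation in (3) affects only arcs in $J$ with $k_j>K$. These have $k_j\le L/m_0$. By Lemma 1.3, truncation lowers the logarithm of the product by at most

$$\frac L{m_0}\sum_j\frac{c_j}{K\log n}\le\frac{2tL}{m_0K\log n}\le\frac{4\Lambda L}{\varepsilon K\log n}\le\varepsilon L.$$

Finally, divide $\theta$ and all $c_j$ by $1+9\varepsilon$. The ring becomes admissible in (4). By Lemma 1.3, the product decreases by a factor of at most $(1+9\varepsilon)^L$. Hence $\kappa_t\ge e^{-12\varepsilon}$. ∎

## V. Computing $\nu_t$

Sampling evaluates $\nu_\tau$ and the long arcs in (3). It remains to evaluate short arcs with large budgets.

### A. A variational formula for short arcs

Let $F\ne0$ be a homogeneous polynomial of degree $d$ with nonnegative coefficients. Put

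$$\phi(s)=s-\log(1+s),\qquad\Phi(z)=\sum_i\phi(z_i),\qquad\bar F(z)=\mathbb EF(\xi+z),$$

and define

$$V_c=\max\{\bar F(z):z\ge0,\ \Phi(z)\le c\}.$$

The next result is a mean-field formula in the sense of [14]. Its proof uses covering by convex sets, as in [15], and Maurey's sampling argument [16].

**Theorem 3.** For fixed $d$, we have $Q_c[F]/V_c\to1$ as $c\to\infty$, uniformly in $n$ and $F$.

We first record some elementary facts. The function $\phi$ is convex. It is 1-Lipschitz on $\mathbb R_+$, where it also satisfies $\phi(\gamma s)\le\gamma^2\phi(s)$ for $\gamma\ge1$. For $s>-1$ we have $\phi(|s|)\le\phi(s)$. Convexity gives $V_{\gamma c}\le\gamma^dV_c$ for $\gamma\ge1$.

For $s\ge0$, comparing moments gives

$$\mathbb E(\xi_1+s)^k\le\mathbb E((1+s)\xi_1)^k,\qquad\text{so}\qquad\bar F(z+s\mathbf1)\le(1+s)^d\bar F(z)\quad\text{for }z\ge0.\tag{10}$$

A polynomial $G$ of degree at most $d$ with nonnegative coefficients satisfies

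$$\mathbb EG(\xi)^2\le4^d(\mathbb EG(\xi))^2,\qquad\sum_i\mathbb E\,\partial_iG(\xi)\le d\,\mathbb EG(\xi).\tag{11}$$

Both follow termwise from $\mathbb E\xi^\alpha=\alpha!$.

*Proof of Theorem 3.* The case $d=0$ is trivial. Normalize $V_c=1$ and fix $\eta\in(0,1/2)$. Implied constants depend only on $d$ and $\eta$. Write

$$F(\xi+w)=\sum_\alpha F_\alpha(\xi)w^\alpha,\qquad a_\alpha=\mathbb EF_\alpha(\xi).$$

Evaluate $\bar F$ at the vector equal to $c/d$ on the support of $\alpha$, and also at $\mathbf1$. This gives

$$a_\alpha\le(d/c)^{|\alpha|},\qquad\sum_\alpha a_\alpha\le2^d.\tag{12}$$

*Step 1: the background can be averaged.* The exponential law satisfies the Poincaré inequality $\operatorname{Var}G\le4\sum_i\mathbb E(\partial_iG)^2$ [17]. With (11) and (12), this gives

$$\operatorname{Var}F_\alpha=O\big(a_\alpha c^{-|\alpha|-1}\big).$$

Let $E_\alpha=c^{|\alpha|}|F_\alpha(\xi)-a_\alpha|$. The polynomial $F_\alpha$ has degree at most $2d$ in Gaussian variables. Hypercontractivity [18, Thm. 5.10] bounds the $L^p$ norm of such a polynomial by $(p-1)^d$ times its $L^2$ norm, for $p\ge2$. Hence

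$$\mathbb E\,E_\alpha^{2d+2}=O\big((c^{|\alpha|}a_\alpha/c)^{d+1}\big)=O(a_\alpha/c).$$

Summing over $\alpha$ shows that $\max_\alpha E_\alpha=o(1)$ with probability at least $0.9$. On that event,

$$|F(\xi+w)-\bar F(w)|=o(1)\quad\text{uniformly on }\mathcal B=\{w:|w|_1\le4c/\eta\}.\tag{13}$$

*Step 2: a small cover.* We cover $\mathcal B$ by $e^{o(c)}$ compact convex sets, on each of which $\bar F$ varies by $o(1)$.

Put $\delta=c^{-1/4}$ and discard the terms of $\bar F$ with $c^{|\alpha|}a_\alpha<\delta$. This changes $\bar F$ by $O(\delta)$ on $\mathcal B$. By (12), the remaining polynomial involves only $n'=O(c^{d+1})$ variables. Write it as $\sum_kA_k[w,\dots,w]$ with symmetric tensors $A_k$.

Consider the $c^{O(1)}$ linear forms

$$w\mapsto c^{k-1}A_k[w,e_{i_2},\dots,e_{i_k}].$$

Their coefficients are $O(1/c)$. Restricted to the $n'$ variables, each $w\in\mathcal B$ is the mean of a random vector with values in $\{0,\pm(4c/\eta)e_i\}$. By Hoeffding's inequality and a union bound, some average of $\lceil c^{3/4}\rceil$ such vectors matches all the forms at $w$ to within $\delta$.

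There are $e^{o(c)}$ such averages. For each of them, the points of $\mathcal B$ that it matches form a compact convex set. Changing one tensor argument at a time shows that $\bar F$ varies by $O(\delta)$ on this set.

*Step 3: the upper bound.* Apply Lemma 1.4 to $\{F\ge Q_c[F]\}$, and put

$$w_i=\operatorname{sgn}(\zeta_i-\xi_i)\,(|\zeta_i-\xi_i|-\eta\xi_i)_+.$$

Then $\zeta\le(1+\eta)(\xi+w)$. With probability at least $0.4$, both $w\in\mathcal B$ and (13) hold. So there is an event of probability $e^{-o(c)}$ on which they hold and $w$ lies in one fixed set of the cover.

Let $\bar\zeta,\bar\xi,\bar w$ be the conditional means on this event. By convexity, $\bar w$ lies in the same set as $w$. Therefore

$$Q_c[F]\le(1+\eta)^d\big(\bar F(\bar w)+o(1)\big).$$

If a law with mean $\bar x$ has density at most $e^h$ relative to the law of $\xi$, then $\Phi(\bar x-\mathbf1)\le h$. This is Jensen's inequality applied to $x\mapsto\exp\sum_i(1-1/\bar x_i)x_i$.

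It follows that $z=|\bar\zeta-\mathbf1|$ and $z'=|\bar\xi-\mathbf1|$ satisfy $\Phi(z)\le c+o(c)$ and $\Phi(z'/\eta)=o(c)$. By convexity,

$$\Phi\Big(\frac{z+2z'}{1+2\eta}\Big)\le c+o(c).$$

Moreover, $|\bar w|\le|\bar\zeta-\bar\xi|+\eta\bar\xi\le z+2z'+\eta\mathbf1$. Using $\bar F(\bar w)\le\bar F(|\bar w|)$ and (10), we get

$$Q_c[F]\le(1+2\eta)^{3d}+o(1).$$

*Step 4: the lower bound.* Let $z$ attain $V_c$. Choose $\beta=\beta(\eta)\ge1$ so that $s\le(1+\eta)\phi(s)$ for $s>\beta$. Put

$$\zeta_i=\begin{cases}\xi_i+z_i&\text{if }z_i>\beta,\\(1+z_i)\xi_i&\text{otherwise.}\end{cases}$$

By (10), $\mathbb EF(\zeta)\ge1$. By (11) and the Paley–Zygmund inequality, $F(\zeta)\ge1-\eta$ with probability at least $\eta^24^{-d}$.

The log-likelihood ratio of the law of $\zeta$ to that of $\xi$, evaluated at $\zeta$, is

$$\sum_{z_i>\beta}z_i+\sum_{z_i\le\beta}\big(z_i\xi_i-\log(1+z_i)\big).$$

Its mean is at most $(1+\eta)c$ and its variance is $O(c)$. It is therefore at most $(1+2\eta)c$ with probability $1-o(1)$. Changing measure gives, for large $c$,

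$$\mathbb P(F(\xi)\ge1-\eta)\ge e^{-(1+3\eta)c}.$$

Lemma 1.3 then gives $Q_c[F]\ge(1-\eta)(1+3\eta)^{-d}$. Since $\eta$ was arbitrary, the theorem follows. ∎

### B. Solving the variational problem

The problem defining $V_c$ is not convex. We treat its large coordinates by a grid argument, as in [19], and its small ones by low-rank approximation, as in [20].

**Lemma 3.** Fix $d$ and $\eta\in(0,1/2)$. Given $F$ and $c\ge1/\eta$, a number in $[(1-2\eta)V_c,(1+3\eta)^dV_c]$ can be computed in $n^{O(1)}$ operations.

*Proof.* Split an optimizer as $z^+ +z^-$, where $z^+$ contains the coordinates above $\beta(\eta)$. Round $|z^+|_1$ up to a multiple $h$ of $\eta c$. Then

$$h+\Phi(z^-)\le(1+2\eta)c.$$

If $z^+=0$, let $\hat z=0$. Otherwise draw $R$ indices independently in proportion to $z^+$, and place mass $h/R$ at each to form $\hat z$. The factorial moments of the multinomial law give

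$$\mathbb E\hat z^\alpha\ge(1-d/R)^d(z^+)^\alpha\qquad\text{for }|\alpha|\le d.$$

So for a large constant $R$, some such $\hat z$ has $\bar F(\hat z+z^-)\ge(1-\eta)V_c$. Enumerate all $O(n^R)$ possibilities for $\hat z$ with $h\le(1+2\eta)c$.

For each of them, consider

$$G(z)=\bar F(\hat z+z)\quad\text{on}\quad\mathcal K=\{z\in[0,\beta]^n:\Phi(z)\le(1+3\eta)c-h\}.$$

All values of $G$ on $\mathcal K$ are at most $(1+3\eta)^dV_c$. All points of $\mathcal K$ have Euclidean norm $O(\sqrt c)$. For the correct $\hat z$, the set $\mathcal K$ contains $z^-$.

Write $G(z)=\sum_kA_k[z,\dots,z]$ with symmetric tensors. As in (12), the entries of $A_k$ are $O(V_cc^{-k})$ and their sum is $O(V_c)$. Its Frobenius norm is therefore $O(V_cc^{-k/2})$.

For $k\ge1$, view $A_k$ as an $n^{k-1}\times n$ matrix. Let $\Pi$ be the orthogonal projection onto the span of the top $D$ right singular vectors of all these matrices. On the kernel of $\Pi$, the norm of $A_k$ is $O(V_cc^{-k/2}D^{-1/2})$. This bound is all we need, so approximate singular vectors suffice. For $z,z'\in\mathcal K$, we obtain

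$$|G(z)-G(z')|=O(V_c)\Big(D^{-1/2}+\frac{|\Pi(z-z')|_2}{\sqrt c}\Big),$$

with an implied constant independent of $D$.

Cover the ball of radius $O(\sqrt c)$ in the range of $\Pi$ by a constant number of balls of radius $\sqrt{c/D}$. For each center $p$, minimize $|\Pi z-p|_2$ over $\mathcal K$ to additive error $\sqrt{c/D}$. This is a convex program with $[0,1/n]^n\subset\mathcal K\subset[0,\beta]^n$, so the ellipsoid method solves it in polynomial time [21].

For the correct $\hat z$, one resulting point has $|\Pi(z-z^-)|_2\le3\sqrt{c/D}$. If $D$ is a large enough constant, this point has $G(z)\ge(1-2\eta)V_c$. Return the largest value found. ∎

### C. The algorithm

*Proof of Theorem 1.* Let $\varepsilon\le1/100$, and take $K$ from Theorem 2. By Theorem 3 and Lemma 3, there is a constant $c_0(\varepsilon)$ with the following property. For $k\le K$ and $c\ge c_0$, the quantile $Q_c$ of an arc of length $k$ can be computed within a factor $e^\varepsilon$ in polynomial time. The polynomials involved have $n^{O(K)}$ coefficients.

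All other quantiles that we need have $1/2\le c\le\max\{c_0,K\log n\}$. For these, draw $S$ samples of the function $F$ in question and take the $\lceil Se^{-c}\rceil$-th largest. By Chernoff's bound, it lies between $Q_{c/(1+\varepsilon)}[F]$ and $Q_{(1+\varepsilon)c}[F]$, except with probability $2\exp(-\Omega(\varepsilon^2Se^{-c}))$.

By Lemma 1.3, the error is then at most a factor $e^{\varepsilon k}$ for an arc of length $k$, and $e^\varepsilon$ for $\nu_\tau$. A polynomial $S$ makes all these estimates succeed together with probability at least $1-2^{-n}$.

Samples of arc gains are computed by matrix multiplication. By (1), a spectral radius $\rho(A)$ is within a factor $e^\varepsilon$ of $\max_{j\le n}(\operatorname{tr}A^{jk})^{1/(jk)}$, where $k=\lceil\varepsilon^{-1}\log n\rceil$.

**Algorithm 1.**

1. Estimate $\nu_\tau$ by sampling.
2. Let $\mathcal G$ be the set of multiples of $\varepsilon t/(2Kn^4)$ in $[0,(1+\varepsilon)t]$.
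3. Estimate (3) for every arc of length at most $Kn^4$ and every budget $c\in\mathcal G$ with $c\ge1/2$.
4. For each $\theta\in\mathcal G$, maximize the estimated objective in (4), with total budget $(1+\varepsilon)t$, by dynamic programming. The state consists of the first node, the current node, the length used and the budget used.
5. Return the largest value from steps 1 and 4.

The grid and the state space have polynomial size, independent of $t$. Since $r\le Kn^4$, rounding $\theta$ and the $c_j$ up to the grid adds at most $\varepsilon t$ to the total budget. With exact arc values, step 4 would therefore return a number between $\kappa_t$ and

$$\kappa_{(1+\varepsilon)t}\le\nu_{(1+\varepsilon)t}\le(1+\varepsilon)\nu_t.$$

The estimation errors change a product of length $L$ by a factor of at most $e^{\varepsilon L}$. By Theorem 2, the output is within a factor $e^{14\varepsilon}$ of $\nu_t$. Rescaling $\varepsilon$ completes the proof. ∎

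### D. Limits of computation

The following statements concern the usual bit model. The connection between $\nu$ and cliques is noted in [3].

**Proposition 2.**

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm approximates $\nu_t$ within a factor $1+\varepsilon$ in time polynomial in $n$, $t$ and $1/\varepsilon$. Nor can the failure probability be approximated within a factor $2$ in randomized polynomial time.
2. Under the randomized exponential time hypothesis, the analogue of $\nu_t$ for the sizes $\min\{\xi_i,n\}$ has no constant-factor approximation in time polynomial in $n$ and $t$.

*Proof.* Let $M$ be the adjacency matrix of an undirected graph with clique number $\omega$, and let $2\le k\le n$.

For claim 1, $\rho(XM)$ is the largest eigenvalue of $X^{1/2}MX^{1/2}$. Hence

$$\nu=\max\{u^{\mathsf T}Mu:u\ge0,\ |u|_1=1\}=1-1/\omega$$

by the Motzkin–Straus theorem [22]. Take $t=n^6$ and $\eta=1/(4n^2)$ in Proposition 1. If $\omega\ge k$, then $\nu_t\ge t(1-1/k)$. If $\omega<k$ and $n$ is large, then

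$$\nu_{t+2}\le\big(1-1/(2n^2)\big)\,t(1-1/k).$$

At $\sigma^{-1}=t(1-1/k)$, the failure probability is therefore at least $e^{-t}$ in the first case and below $e^{-t-2}$ in the second. Either algorithm would decide the clique problem.

For claim 2, we use Manurangsi's theorem [23]. Under the exponential time hypothesis, polynomial time does not suffice to distinguish graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have density at most $\delta=n^{-1/(\log\log n)^{O(1)}}$. His reduction is deterministic, so it also applies to randomized algorithms under the randomized hypothesis.

Take $t=kn$. If there is a $k$-clique, the quantile is at least $n(k-1)$.

In the other case, $\mathbb P(|\xi|_1\ge4t)<e^{-t}$. Outside that event, the sizes are $nx$ with $x\in[0,1]^n$ and $|x|_1\le4k$. Form a random set $S$ by including each vertex $i$ independently with probability $x_i$. Then

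$$\rho(XM)^2\le x^{\mathsf T}Mx\le\delta\,\mathbb E\max\{k,|S|\}^2\le21\delta k^2.$$

The quantile is thus at most $nk\sqrt{21\delta}$, and the ratio between the two cases tends to infinity. ∎

## VI. Conclusions

For independent exponential uncertainty sizes, the probabilistic margin that motivated $\nu$ can be approximated to any fixed accuracy, at a polynomial cost that does not grow as the risk level decreases. Up to that accuracy, a rare failure is explained by one ring whose arcs are each either short or likely enough to sample.

The exponent $C(\varepsilon)$ in our proof is very large, so Theorem 1 is a complexity result and does not yet give a practical method. We have not treated the $\mathcal H_\infty$ setting or other laws for the sizes. Proposition 2 shows that some condition on the tails is needed, and we expect the following one to suffice.

**Conjecture 1.** Theorem 1 extends to independent sizes drawn from any fixed, efficiently computable law whose hazard rate is bounded above and bounded away from zero.
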